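# Black-Box Reproducibility and the Cost of Acceleration in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far apart two runs of a first-order method can end when it minimizes a smooth convex function to accuracy $\varepsilon$ from gradients with error $\delta$. Gradient descent attains the optimal deviation $\delta/\varepsilon$, and Zhang et al. (2023) left open whether an accelerated method can do so. We show that it can at the cost of a factor $\log(\varepsilon/\delta)$ in gradient calls, and that it cannot at the exact accelerated rate. The first result is a black-box reduction through uniformly convex regularization and restarts, which attains the optimal deviation in every $\ell_p$ geometry with $1<p<\infty$. The second is a lower bound for arbitrary deterministic methods in high dimension. For small $\delta$, it shows that a method that is $K$ times faster than gradient descent is $e^{\Omega(K)}$ times less reproducible, and this is tight.

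## 1 Introduction

We ask whether a fast optimization algorithm can return nearly the same point every time it is run. The task is to minimize a convex $L$-smooth function $f$ over a convex set $\mathcal X$ of radius $R$, from gradients computed with an arbitrary error of norm at most $\delta$. Following Ahn et al. [AJJ+22], we judge two outputs $\hat x,\hat x'$ on the same $f$ by
$$
\underbrace{f(\hat x)-\min_{\mathcal X}f\le\varepsilon}_{\text{accuracy}}\qquad\text{and}\qquad\underbrace{\|\hat x-\hat x'\|}_{\text{deviation}} .
$$
Earlier work reports the square of this distance. We take $L=R=1$ in the introduction and write $\Lambda=\ln(\varepsilon/\delta)$.

In Euclidean geometry, gradient descent has deviation $O(\delta/\varepsilon)$ and uses $O(1/\varepsilon)$ gradients [AJJ+22]. Zhang, Yang, Karbasi and He [ZYKH23] reached $\widetilde O(1/\sqrt\varepsilon)$ gradients by accelerating a regularized problem, with the larger deviation $O(\delta/\varepsilon^{5/4})$. They conjectured that this loss is unavoidable in their regularization framework, and left the following problem open:

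> *With an inexact gradient oracle, can one algorithm for smooth convex minimization have both the optimal deviation and the accelerated gradient complexity?*

### 1.1 Contributions

The answer depends on whether a logarithmic factor is allowed, and we settle both cases.

**Black-box reduction with optimal deviation.** Vary, Martínez-Rubio and Rebeschini [VMR24] make an optimizer uniformly stable by adding a uniformly convex regularizer and restarting the optimizer in shrinking balls. We use the same scheme against gradient errors, whose effect shrinks with the balls. This gives deviation $O(\delta/\varepsilon)$ with $O(\Lambda/\sqrt\varepsilon)$ gradients (Theorem 7), which disproves the conjecture. In $\ell_p$ geometry the deviation is $O_p\big((\delta/\varepsilon)^{1/(\nu-1)}\big)$ with $\nu=\max\{p,2\}$, and no algorithm does better (Theorem 4).

**The cost of acceleration.** In high Euclidean dimension, every accurate deterministic algorithm with $T\ge1/\sqrt\varepsilon$ gradient calls has deviation at least
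$$
c\,\frac{\delta}{\varepsilon}\,\exp\Big(c\,\frac{\min\{T,\Lambda\}}{\varepsilon T^2}\Big)
$$
(Theorem 8). Thus $O(1/\sqrt\varepsilon)$ calls do not suffice for the optimal deviation. For $\Lambda\ge T$ and $3/\sqrt\varepsilon\le T\le1/\varepsilon$ we give a matching algorithm (Proposition 9), so the best amplification of the error is $\varepsilon^{-1}e^{\Theta(1/(\varepsilon T))}$.

| | Gradient calls | Deviation |
|---|---|---|
| UB [AJJ+22] | $O(1/\varepsilon)$ | $O(\delta/\varepsilon)$ |
| UB [ZYKH23] | $\widetilde O(1/\sqrt\varepsilon)$ | $O(\delta/\varepsilon^{5/4})$ |
| UB (Theorem 7) | $O(\Lambda/\sqrt\varepsilon)$ | $O(\delta/\varepsilon)$ |
| UB (Proposition 9) | $T$ | $(\delta/\varepsilon)\,e^{O(1/(\varepsilon T))}$ |
| LB (Theorem 8) | $T$ | $\Omega(\delta/\varepsilon)\,e^{\Omega(\min\{T,\Lambda\}/(\varepsilon T^2))}$ |

*Table 1: Upper bounds (UB) and the lower bound (LB) in Euclidean geometry.*

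### 1.2 Related work

Ahn et al. [AJJ+22] proved the lower bound $\Omega(\delta/\varepsilon)$ for methods whose iterates are linear combinations of past gradients. That bound does not distinguish fast methods from slow ones.

The analogous question for a perturbed dataset concerns uniform stability [BE02]. Chen et al. [CJY18] showed that Nesterov's method is polynomially stable on quadratics. Attia and Koren [AK21] showed that it is exponentially unstable on general smooth convex functions. Their theorem is the closest predecessor of Theorem 8, but it concerns that particular method. They later restored stability by regularization, at the cost of logarithmic factors [AK22], and [VMR24] extended this reduction to $\ell_p$.

The ingredients of our upper bound are known. The observation that gradient errors do not accumulate in an accelerated method on a bounded domain is due to d'Aspremont [dA08]; see also [CDO18]. Restarts under uniform convexity appear in [NN85, JN14]. Devolder et al. [DGN14] proved that acceleration must accumulate errors in function value under a different oracle.

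Our lower bound uses Nemirovski's reduction of first-order methods to polynomials [Nem92], random rotations as in [WS16], and smooth convex interpolation [THG17, AM17]. A spectrum filling a complex disk is known to obstruct acceleration for non-gradient vector fields [ASM+20], and rotating trajectories were used against the heavy-ball method in [GTD23]. The new step is a convex function on which the *difference of two runs* of any method follows such a non-gradient field.

**Notation and terminology.** We fix $p\in(1,\infty)$ and write $\|\cdot\|=\|\cdot\|_p$, $p^*=p/(p-1)$ and $\nu=\max\{p,2\}$. The ball of center $x$ and radius $D$ is $\mathcal B(x,D)$. The set $\mathcal X\subseteq\mathcal B(0,R)\subset\mathbb R^d$ is closed and convex and contains $0$. We set
$$
Q=LR^2/\varepsilon,\qquad \Lambda=\ln\big(\varepsilon/(\delta R)\big),
$$
and assume $Q\ge1$ and $\Lambda\ge0$. The letter $c$ denotes positive universal constants.

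## 2 Preliminaries

### 2.1 Smoothness and uniform convexity

A function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|_{p^*}\le L\|x-y\|$ for all $x,y$. Our regularizer is $\psi(x)=\|x\|^\nu$. For $t\in[0,1]$ it satisfies
$$
\psi((1-t)x+ty)\le(1-t)\psi(x)+t\psi(y)-\kappa\,t(1-t)\|x-y\|^\nu .
$$
For $p\le2$ this holds with $\kappa=p-1$ [BCL94]. For $p>2$ it holds with $\kappa=2^{-p}$, by Clarkson's inequality at $t=1/2$ and concavity of the convexity gap in $t$.

Let $\mu>0$, let $\Phi-\mu\psi(\cdot-x_0)$ be convex, and let $\bar x$ minimize $\Phi$ over a convex set. Sending $t\to0$ shows that, on this set,
$$
\Phi(x)-\Phi(\bar x)\ge\kappa\mu\|x-\bar x\|^\nu. \tag{1}
$$

### 2.2 Reproducibility

**Definition 1 (Inexact oracle and algorithm).** A *$\delta$-inexact oracle* for $f$ answers a query $x$ with any $g$ such that $\|g-\nabla f(x)\|_{p^*}\le\delta$. An *algorithm with $T$ calls* makes $T$ queries in $\mathcal B(0,3R)$ and outputs a point of $\mathcal X$. Each query, and the output, is a measurable function of the earlier answers.

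The algorithm knows $\mathcal X,L,R,\varepsilon$ and $\delta$. Any larger fixed multiple of $R$ could replace $3R$.

**Definition 2 (Accuracy and deviation).** An algorithm is *$\varepsilon$-accurate* if it outputs an $\varepsilon$-minimizer over $\mathcal X$ for every convex $L$-smooth $f$ and every $\delta$-inexact oracle. Its *deviation* $\mathcal E_{\rm dev}$ is the supremum of $\|\hat x-\hat x'\|$ over all such $f$ and all pairs of runs on $f$.

## 3 Reproducibility after uniformly convex regularization

Consider the regularized problem
$$
x_\mu=\arg\min_{x\in\mathcal X}F(x),\qquad F=f+\mu\psi,\qquad\mu=\frac{\varepsilon}{2R^\nu}. \tag{2}
$$
Its solution does not depend on the oracle errors, so it serves as a common target for all runs.

**Lemma 3 (Deviation after uniformly convex regularization).** *Let $D\le R$. If every run of an algorithm returns a $\kappa\mu D^\nu$-minimizer of (2), then the algorithm is $\varepsilon$-accurate and $\mathcal E_{\rm dev}\le2D$.*

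The proof is in Appendix B.1. On a ball of radius $D$, gradient errors should cost about $\delta D$ in function value. Balancing this against $\mu D^\nu$ suggests that $D\approx(\delta/\mu)^{1/(\nu-1)}$ is reachable.

### 3.1 Lower bound on the deviation

No number of gradient calls can improve on this value.

**Theorem 4.** *Let $\mathcal X=\mathcal B(0,R)$. If $p>2$, assume $d\ge(2\varepsilon/(\delta R))^{p^*}$. Then every $\varepsilon$-accurate algorithm has*
$$
\mathcal E_{\rm dev}\ge\frac R4\Big(\frac{\delta R}{\varepsilon}\Big)^{1/(\nu-1)} .
$$

The proof, in Appendix B.2, uses only linear functions.

## 4 Black-box reproducibility

The reduction accepts any optimizer whose sensitivity to gradient errors scales with the radius of its domain.

**Assumption 5.** Let $h$ be a known convex function, $x_0\in\mathcal X$ and $\mathcal Y=\mathcal X\cap\mathcal B(x_0,D)$. The routine $\mathcal A(h,x_0,D,T)$ makes $T$ calls in $\mathcal Y$ to a $\delta$-inexact oracle for $f$. It returns $x\in\mathcal Y$ with
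$$
(f+h)(x)-\min_{\mathcal Y}(f+h)\le C\big(LD^2/T^\gamma+\delta D\big),
$$
where $C\ge1$ and $\gamma>0$ are fixed.

**Proposition 6.** *An accelerated dual averaging method satisfies Assumption 5 with $C=4/\kappa$ and $\gamma=1+2/\nu$.*

This is a variant of [dA08], proved in Appendix C.1.

> **Algorithm 1: Reproducible optimization from $\mathcal A$**
>
> 1. Set $\mu=\varepsilon/(2R^\nu)$, $x_0=0$, $R_i=2^{-i}R$ and $s=\big\lfloor\frac1{\nu-1}\log_2\frac{\kappa\varepsilon}{8C\delta R}\big\rfloor$.
> 2. For $i=1,\dots,s$, set $T_i=\big\lceil(16\,C\,Q\,2^{i(\nu-2)}/\kappa)^{1/\gamma}\big\rceil$ and $x_i=\mathcal A(\mu\psi,x_{i-1},R_{i-1},T_i)$.
> 3. Output $x_s$.

**Theorem 7 (Black-box reproducibility).** *Let $\mathcal A$ satisfy Assumption 5 and let $\delta R\le\kappa\varepsilon/(2^{\nu+2}C)$. Then Algorithm 1 is $\varepsilon$-accurate and*
$$
\mathcal E_{\rm dev}\le4R\Big(\frac{8C\delta R}{\kappa\varepsilon}\Big)^{1/(\nu-1)} .
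$$
*With the method of Proposition 6, the number of calls is*

1. *$O_p(\sqrt Q\,\Lambda)$ for $p\le2$,*
2. *$O_p\big((Q\,e^{\Lambda(p-2)/(p-1)})^{p/(p+2)}\big)$ for $p>2$.*

The proof is in Appendix C.2. For $p=2$ and $\delta R\le\varepsilon/64$, the deviation is at most $128\,\delta R^2/\varepsilon$. The deviation matches Theorem 4 for every $p$, up to a factor depending on $p$. We make no claim that the number of calls is optimal for $p>2$.

### 4.1 Lower bound on the number of gradient calls

From here on $p=2$. We show that the dependence on $\Lambda$ cannot be removed.

**Theorem 8 (Cost of acceleration).** *Let $\mathcal X=\mathcal B(0,R)$, $T\ge\sqrt Q$ and $d\ge10^4\,T^3(LR/\delta)^2$. Every $\varepsilon$-accurate algorithm with $T$ calls has*
$$
\mathcal E_{\rm dev}\ge c\,\frac{\delta R^2}{\varepsilon}\exp\Big(c\,\frac{Q\min\{T,\Lambda\}}{T^2}\Big).
$$

The proof, in Appendix C.3, has three parts.

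1. On a randomly rotated quadratic, the output of any algorithm is described by a polynomial $a$ of degree less than $T$.
2. For each complex $\zeta$ in a disk tangent to the imaginary axis at $0$, we glue two slightly tilted copies of the quadratic into one smooth convex function. The oracle error sends each run into a different copy, and the outputs end up at distance of order at least $\delta|a(\zeta)|$.
3. A polynomial that converges faster than gradient descent must be exponentially large somewhere on the disk.

For example, if $\sqrt Q\le T\le C_1\sqrt Q$ and $\Lambda\le T$, the deviation is at least $cR(\delta R/\varepsilon)^{1-c/C_1^2}$. A method with the exact accelerated rate therefore loses a power of $\varepsilon/(\delta R)$. For $\Lambda\ge T$, the exponent in Theorem 8 has the right order.

**Proposition 9 (Matching upper bound).** *Let $3\sqrt Q\le T\le Q$ and $\delta R\le\varepsilon/(4T)$; the latter holds whenever $\Lambda\ge T$. There is an $\varepsilon$-accurate algorithm with at most $T$ calls and*
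$$
\mathcal E_{\rm dev}\le\frac{\delta R^2}{\varepsilon}\exp(10\,Q/T).
$$

The algorithm inserts only $O(Q/T)$ momentum steps between blocks of gradient steps; see Appendix C.4.

**Corollary 10 (Gradient complexity of optimal reproducibility).** *Fix $C_0\ge128$, let $\mathcal X=\mathcal B(0,R)$ and let $\delta R\le\varepsilon/64$. Let $T^*$ be the least number of calls that allows, in every dimension, accuracy $\varepsilon$ and deviation $C_0\delta R^2/\varepsilon$. Then*
$$
T^*=\Omega_{C_0}\big(\min\{Q,\sqrt{Q\Lambda}\}\big)\qquad\text{and}\qquad T^*=O\big(\min\{Q,\sqrt Q\,\Lambda\}\big).
$$

The proof is in Appendix C.5. In particular, when $\Lambda\ge Q$, no optimally reproducible method beats gradient descent by more than a constant factor.

## 5 Uniform stability of accelerated methods

The oracle error in our construction is essentially a constant vector, so one sample of a dataset can produce it. Let $L=R=1$, $\mathcal X=\mathcal B(0,1)$ and $f_S=\frac1n\sum_{i=1}^n\ell(\cdot\,;z_i)$.

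A *span method* is a deterministic method that queries exact gradients of $f_S$ and keeps its queries and output in the span of the gradients seen so far. Its coefficients may be chosen adaptively. Let $\mathcal E_{\rm stab}$ be the supremum of $|\ell(\hat x;z)-\ell(\hat x';z)|$ over test points $z$, datasets differing in one sample, and convex $1$-smooth losses that are $3$-Lipschitz on $\mathcal X$.

**Corollary 11.** *Let $d\ge T+3$ and $\max\{2/n,T^{-2}\}\le\varepsilon\le1$. If a span method with $T$ calls always returns an $\varepsilon$-minimizer of $f_S$ over $\mathcal X$, then*
$$
1+\varepsilon n\,\mathcal E_{\rm stab}\ge c\exp\Big(c\,\frac{\min\{T,\ln(\varepsilon n/2)\}}{\varepsilon T^2}\Big).
$$

The proof is in Appendix D. No span method can therefore have error $O(1/T^2)$ and stability $O(T^2/n)$ for all $n$ and $T$. Within this class, some logarithmic overhead in the reduction of [AK22] is necessary: error and stability both $O(n^{-1/2})$ require $\Omega(n^{1/4}\sqrt{\log n})$ full gradients.

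## 6 Conclusion

Uniformly convex regularization with restarts gives the optimal deviation in every $\ell_p$ geometry. For $p\le2$ it keeps the accelerated rate up to a logarithm. In the Euclidean case some such overhead is unavoidable, and for small errors the loss in reproducibility is exponential in the speedup over gradient descent. We have not determined whether the overhead in Corollary 10 is $\sqrt\Lambda$, $\Lambda$, or in between.

## References

- [AJJ+22] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir. Reproducibility in optimization: theoretical framework and limits. NeurIPS, 2022.
- [AK21] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- [AK22] A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
- [AM17] D. Azagra, C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl., 2017.
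- [ASM+20] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- [BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
- [BE02] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- [BT09] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
- [CDO18] M. Cohen, J. Diakonikolas, L. Orecchia. On acceleration with noise-corrupted gradients. ICML, 2018.
- [CJY18] Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv, 2018.
- [dA08] A. d'Aspremont. Smooth optimization with approximate gradient. SIAM J. Optim., 2008.
- [DGN14] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
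- [GTD23] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv, 2023.
- [JN14] A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems, 2014.
- [Nem92] A. Nemirovski. Information-based complexity of linear operator equations. J. Complexity, 1992.
- [NN85] A. Nemirovski, Y. Nesterov. Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys., 1985.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [THG17] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
- [VMR24] S. Vary, D. Martínez-Rubio, P. Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv, 2024.
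- [WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- [ZYKH23] L. Zhang, J. Yang, A. Karbasi, N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS, 2023.

## Appendix A. Supporting lemmata

**Lemma 12 (Interpolation [THG17, AM17]).** *Let $(x_i,g_i,f_i)$ be a nonempty, possibly infinite, family of points, vectors and values in a Euclidean space. Suppose that for all $i,j$,*
$$
f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0. \tag{3}
$$
*Then some convex $1$-smooth $f$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof.* Put $z_j=x_j-g_j$ and $\phi(z)=\sup_j\{f_j-\frac12\|g_j\|^2+\langle g_j,z-z_j\rangle\}$. By (3), the supremum at $z_i$ is attained at $j=i$, so $g_i\in\partial\phi(z_i)$. The Moreau envelope $f(x)=\min_z\{\phi(z)+\frac12\|x-z\|^2\}$ is convex and $1$-smooth. At $x_i$ its minimum is attained at $z_i$, which gives the stated value and gradient. ∎

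**Lemma 13 (Polynomial growth).** *For every complex polynomial $P$ of degree at most $k$ and every $u\in\mathbb C$,*
$$
|P(u)|^2\le(k+1)\,e^{4k|u|}\int_{-1}^1|P(v)|^2\,dv .
$$

*Proof.* Expand $P=\sum_{j\le k}b_jU_j$ in Chebyshev polynomials of the second kind. By orthogonality,
$$
\sum_j|b_j|^2=\frac2\pi\int_{-1}^1|P|^2\sqrt{1-v^2}\,dv\le\int_{-1}^1|P|^2\,dv .
$$
The recurrence $U_{j+1}=2uU_j-U_{j-1}$, with $U_0=1$ and $U_1=2u$, gives $|U_j(u)|\le(1+2|u|)^j$. The claim follows from the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs for results in Section 3

### B.1 Proof of Lemma 3

By (1), every output satisfies $\|\hat x-x_\mu\|\le D$, so $\mathcal E_{\rm dev}\le2D$. If $x^*$ minimizes $f$ over $\mathcal X$, then, since $\kappa\le1$,
$$
f(\hat x)\le F(\hat x)\le F(x^*)+\kappa\mu D^\nu\le f(x^*)+2\mu R^\nu=f(x^*)+\varepsilon .\qquad∎
$$

### B.2 Proof of Theorem 4

Rescale to $R=1$. Let $x(g)$ be the output when every oracle answer is $-g$. Accuracy on the function $-\langle g,\cdot\rangle$ gives
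$$
\langle g,x(g)\rangle\ge\|g\|_{p^*}-\varepsilon .
$$
If $\|g-g'\|_{p^*}\le2\delta$, both oracles are $\delta$-inexact for $-\frac12\langle g+g',\cdot\rangle$. Hence $\|x(g)-x(g')\|\le\mathcal E_{\rm dev}$.

**Case 1 ($p\le2$).** The first coordinates of $x(2\varepsilon e_1)$ and $x(-2\varepsilon e_1)$ differ by at least $1$. The two inputs are joined by $\lceil2\varepsilon/\delta\rceil\le3\varepsilon/\delta$ steps of length at most $2\delta$. Thus $\mathcal E_{\rm dev}\ge\delta/(3\varepsilon)$.

**Case 2 ($p>2$).** Let $k=\lceil(2\varepsilon/\delta)^{p^*}\rceil\le d$, and let $\xi$ be uniform on $\{\pm1\}^k\times\{0\}^{d-k}$. Accuracy gives $\langle\xi,x(\delta\xi)\rangle\ge k^{1/p^*}/2$. Flipping $\xi_i$ moves $\delta\xi$ by $2\delta$, so $\mathbb E[\xi_i\,x_i(\delta\xi)]\le\mathcal E_{\rm dev}/2$. Summing over $i$ yields
$$
\mathcal E_{\rm dev}\ge k^{-1/p}\ge\tfrac14(\delta/\varepsilon)^{1/(p-1)}.\qquad∎
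$$

## Appendix C. Proofs for results in Section 4

### C.1 Proof of Proposition 6

Let $F=f+h$, $A_t=t(t+1)/2$, $\tau=DT^{-1/\nu}$, $M=L\tau^{2-\nu}/\kappa$ and $u_0=x_0$. For $t=1,\dots,T$, set
$$
w_t=\frac{A_{t-1}x_{t-1}+tu_{t-1}}{A_t},\qquad u_t=\arg\min_{\mathcal Y}\Phi_t,\qquad x_t=\frac{A_{t-1}x_{t-1}+tu_t}{A_t}.
$$
Here $g_t$ is the oracle's answer at $w_t$, and
$$
\Phi_t=M\psi(\cdot-x_0)+\sum_{j\le t}j\,m_j,\qquad m_j(u)=f(w_j)+\langle g_j,u-w_j\rangle+h(u).
$$
The values $f(w_j)$ do not affect $u_t$, so the method needs only gradients.

Apply smoothness between $w_t$ and $x_t$, convexity of $f$ and $h$, and $\|u_t-w_t\|\le2D$. Since $t^2\le2A_t$,
$$
A_tF(x_t)\le A_{t-1}F(x_{t-1})+t\,m_t(u_t)+2t\delta D+L\|u_t-u_{t-1}\|^2 .
$$
By (1),
$$
t\,m_t(u_t)\le\Phi_t(u_t)-\Phi_{t-1}(u_{t-1})-\kappa M\|u_t-u_{t-1}\|^\nu .
$$
For every $y\ge0$ we have $Ly^2-\kappa My^\nu\le L\tau^2$, because the left side is nonpositive when $y\ge\tau$. Summing over $t$ gives
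$$
A_TF(x_T)\le\Phi_T(u_T)+2A_T\delta D+TL\tau^2 .
$$
For $u\in\mathcal Y$ we have $\Phi_T(u_T)\le\Phi_T(u)\le A_TF(u)+2A_T\delta D+MD^\nu$, and $MD^\nu=TL\tau^2/\kappa$. Therefore
$$
F(x_T)-F(u)\le\frac{4LD^2}{\kappa\,T^{1+2/\nu}}+4\delta D.\qquad∎
$$

### C.2 Proof of Theorem 7

The condition on $\delta$ ensures $s\ge1$. We show by induction that $\|x_i-x_\mu\|\le R_i$, which holds for $i=0$.

Suppose it holds for $i-1$. Then $x_\mu$ lies in the domain of stage $i$, so
$$
F(x_i)-F(x_\mu)\le4CLR_i^2/T_i^\gamma+2C\delta R_i .
$$
The choice of $T_i$ makes the first term at most $\kappa\mu R_i^\nu/2$. The second term obeys the same bound exactly when $2^{i(\nu-1)}\le\kappa\varepsilon/(8C\delta R)$, which holds for $i\le s$. Thus $x_i$ is a $\kappa\mu R_i^\nu$-minimizer, and (1) completes the induction.

Lemma 3 with $D=R_s\le2R\,(8C\delta R/(\kappa\varepsilon))^{1/(\nu-1)}$ gives the accuracy and the deviation.

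For $p\le2$, there are $O(\Lambda)$ stages of $O_p(\sqrt Q)$ calls each. For $p>2$, the $T_i$ grow geometrically up to rounding, so their sum is $O_p(T_s)$. The bound follows from $2^s\le e^{\Lambda/(p-1)}$. ∎

### C.3 Proof of Theorem 8

Rescale to $L=R=1$, so that $\delta\le\varepsilon\le1$ and $\varepsilon T^2\ge1$. Define
$$
\alpha=\sqrt\varepsilon,\quad\sigma=\frac\delta2,\quad N=\min\Big\{T,\frac\Lambda{30}\Big\},\quad K=\frac N{\varepsilon T^2},\quad\rho=\frac{N^2}{2T^2}=\frac{NK\varepsilon}2 .
$$
It suffices to prove $\mathcal E_{\rm dev}\ge c(\delta/\varepsilon)e^{cK}$. For $K<10^8$ this follows from Theorem 4, so assume $K\ge10^8$. Then
$$
N\ge K,\qquad\varepsilon\le\rho\le\tfrac12,\qquad T\alpha=\sqrt{N/K}\le e^N. \tag{4}
$$
Let $\Omega=\{\zeta\in\mathbb C:|\zeta|^2\le\rho\operatorname{Re}\zeta\}$, the closed disk with diameter $[0,\rho]$.

**The quadratic.** Let $\mathcal P_j$ be the real polynomials in $\lambda$ of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. In integrals, $u$ ranges over $[-1,1]$ and $\lambda=(u^2+\alpha^2)/4\in(0,1/2]$. On $\mathcal P_T$ define
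$$
\langle a,b\rangle=\frac\alpha{4\pi}\int\lambda\,a\,b\,du,\qquad q(a)=\frac\alpha{8\pi}\int(1-\lambda a)^2\,du .
$$
For $a\in\mathcal P_{T-1}$ we have $\nabla q(a)=\lambda a-1$ and $\|\lambda a\|\le\|a\|/2$. Also $\|1\|\le1/2$.

We need one good feasible point. The polynomial $r^\circ$ defined by $r^\circ(\sin^2\theta)=\sin^2(T\theta)/(T\sin\theta)^2$ has degree $T-1$ and $r^\circ(0)=1$. On $(0,1]$ it satisfies $0\le r^\circ\le\min\{1,\varepsilon/\lambda\}$. Since $\frac\alpha{4\pi}\int\lambda^{-1}du\le1$, the polynomial $a^\circ=(1-r^\circ)/\lambda\in\mathcal P_{T-1}$ satisfies
$$
\|a^\circ\|\le1,\qquad q(a^\circ)\le\varepsilon/2. \tag{5}
$$

If $|\zeta|\le2\rho$ and $u_\zeta^2=4\zeta-\varepsilon$, then $|u_\zeta|\le3\sqrt\rho\le3N/T$. Lemma 13 then gives, for every polynomial $P$ in $u$ of degree at most $4T$,
$$
|P(u_\zeta)|^2\le5Te^{48N}\int|P|^2\,du. \tag{6}
$$

**Lemma 14 (Evaluation on the disk).** *For $\zeta\in\Omega$, define the real-linear map $B:\mathcal P_T\to\mathbb C\cong\mathbb R^2$ by $Bh=\sigma h(\zeta)$. Then*
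$$
|Bh|^2\le\tfrac14\|h\|^2\quad(h\in\mathcal P_T),\qquad\rho|Bh|^2\le\tfrac14\langle h,\lambda h\rangle\quad(h\in\mathcal P_{T-1}).
$$

*Proof.* By the maximum principle, it suffices to prove both bounds for $|\zeta|=2\rho$. Put $\Gamma=10\pi Te^{48N}/(\alpha\rho)$.

Since $|u_\zeta+i\alpha|\,|u_\zeta-i\alpha|=8\rho$, we can choose the sign of $u_\zeta$ so that $|u_\zeta+i\alpha|^2\ge8\rho$. Apply (6) to $P=(u+i\alpha)h$, for which $\int|P|^2=16\pi\|h\|^2/\alpha$. This gives $|h(\zeta)|^2\le\Gamma\|h\|^2$.

Next apply (6) to $P=\lambda h$, for which $\int|P|^2=4\pi\langle h,\lambda h\rangle/\alpha$. This gives $\rho|h(\zeta)|^2\le\Gamma\langle h,\lambda h\rangle$.

By (4), $\Gamma\le32e^{49N}/\varepsilon^2$. Hence $\sigma^2\Gamma\le8e^{49N-2\Lambda}\le8e^{-11N}\le1/4$. ∎

**Two copies of the quadratic.** Fix $\zeta\in\Omega$. Let $W=\mathcal P_T\oplus\mathbb C$, a real Euclidean space of dimension $T+3$. Define
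$$
J_\pm a=\big((I-B^\top B)^{1/2}a,\ \pm Ba\big),\qquad \mathbf e=(0,\sigma).
$$
Both maps $J_\pm:\mathcal P_T\to W$ are linear isometries. Lemma 14 gives $\|(I-B^\top B)^{1/2}h\|\ge|Bh|$, and so for all $a,a'\in\mathcal P_T$,
$$
\|J_+a-J_-a'\|^2\ge|B(a-a')|^2+|B(a+a')|^2\ge2\sigma^2|a(\zeta)|^2. \tag{7}
$$

**Lemma 15 (Gluing).** *There is a convex $1$-smooth $f:W\to\mathbb R$ such that, for both signs and all $a\in\mathcal P_{T-1}$,*
$$
f(J_\pm a)=q(a)+\sigma\operatorname{Re}Ba,\qquad\nabla f(J_\pm a)=J_\pm(\lambda a-1)\pm\mathbf e .
$$

*Proof.* We check (3) for the points indexed by $a$ and $a'$. Write $h=a-a'$, $y=Ba$ and $y'=Ba'$.

Suppose first that the signs agree. The data are then an isometric copy of those of $q$, plus the linear function $\langle\pm\mathbf e,\cdot\rangle$. The left side of (3) equals
$$
I_0=\tfrac12\langle h,\lambda h\rangle-\tfrac12\|\lambda h\|^2\ge\tfrac14\langle h,\lambda h\rangle\ge0 .
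$$

Now suppose that the signs differ. Since $B(\lambda a-1)=\zeta Ba-\sigma$, the $\mathbb C$-component of the prescribed gradient at $J_\pm a$ is $\pm\zeta y$. Changing the sign of the second point negates the $\mathbb C$-components of that point and of its gradient, and changes nothing else. The left side of (3) therefore becomes
$$
I_0+2\operatorname{Re}(\omega y'\bar y),\qquad\omega=\zeta-|\zeta|^2 .
$$
If $\zeta=0$, we are done. Otherwise $\zeta\in\Omega$ and $\rho\le1/2$ give
$$
\operatorname{Re}\omega\ge\frac{|\zeta|^2}{2\rho},\qquad|\omega|=|\zeta|\,|1-\bar\zeta|\le|\zeta| .
$$
Using $y'=y-Bh$,
$$
2\operatorname{Re}(\omega y'\bar y)\ge2|y|^2\operatorname{Re}\omega-2|\omega||Bh||y|\ge-\frac{|\omega|^2|Bh|^2}{2\operatorname{Re}\omega}\ge-\rho|Bh|^2 .
$$
By Lemma 14 this is at least $-I_0$. Lemma 12 now provides $f$. ∎

**Lemma 16 (Accurate polynomials are large on the disk).** *Let $a\in\mathcal P_{T-1}$ satisfy $q(a)\le3\varepsilon$. If $H\ge1$ and $|\varepsilon a|\le H$ on $\Omega$, then $H\ge ce^{cK}$.*

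*Proof.* Let $r=1-\lambda a$, so that $\int r^2\,du\le24\pi\alpha$. By (4) and (6), $|r(\zeta)|^2\le377e^{49N}$ for $|\zeta|=2\rho$. On this circle $|\varepsilon a|\le(1+|r|)/2\le e^{27N}$. The maximum principle extends the bound to $|\zeta|\le2\rho$.

Set $k=\lfloor K/10^8\rfloor\ge1$ and $m=400k$. Then $m\le K/2$, so $\varepsilon m^2\le\rho/2$ by (4). Apply Hadamard's three-circles theorem with center $\rho/2$ and radii $\rho/2$ and $\rho$. For $|\zeta|\le\varepsilon m^2$ it gives
$$
|\varepsilon a(\zeta)|\le H\exp\big(27N\log_2(1+2\varepsilon m^2/\rho)\big)\le He^{162m^2/K}\le He^{0.26k}.
$$
Hence $|r(\zeta)|\le M:=2m^2He^{0.26k}$ for $|\zeta|\le\varepsilon m^2$.

Let $P(v)=r\big(\varepsilon(1+m^2v^2)/4\big)$, which corresponds to the substitution $u=\alpha mv$. Since $\alpha m\le1$,
$$
P(i/m)=1,\qquad\int_{-1}^1P^2\,dv\le\frac{24\pi}m,\qquad|P(v)|\le M\ \text{ for }|v|\le\sqrt3 .
$$
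Let $P_k$ be the Taylor polynomial of $P$ of degree $k$. Cauchy's estimates give $|P-P_k|\le2M3^{-k/2}$ for $|v|\le1$.

Suppose that $2M3^{-k/2}\le m^{-1/2}$. Then $|P_k(i/m)|\ge0.95$ and $\int_{-1}^1P_k^2\,dv\le103/m$. Lemma 13 would give
$$
0.9\le2k\,e^{0.01}\cdot\frac{103}{400k}<0.53,
$$
which is false. Therefore $2M>3^{k/2}m^{-1/2}$, and
$$
H\ge\frac{e^{k/4}}{4\,(400k)^{5/2}}\ge ce^{cK}.\qquad∎
$$

**The two runs.** Fix $\zeta\in\Omega$ and take $f$ from Lemma 15. Let $U:W\to\mathbb R^d$ be a uniformly random linear isometry, and put $f_U(x)=f(U^\top x)$. This function is convex and $1$-smooth.

For each sign we define a run as follows. Given the $t$-th query $x_t$, let $J_\pm a_t$ be the orthogonal projection of $U^\top x_t$ onto $V_t=J_\pm\mathcal P_{t-2}$, and answer
$$
UJ_\pm(\lambda a_t-1).
$$
Treat the output $\hat x_\pm$ as query number $T+1$, and call its polynomial $a_\pm\in\mathcal P_{T-1}$.

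By induction, $x_t$ is a function of the restriction of $U$ to $V_t$. Conditionally on this restriction, $U$ maps each unit vector of $V_t^\perp$ to a uniform unit vector in a subspace of dimension at least $d-T$. Since $\|x_t\|\le3$,
$$
\mathbb E\|U^\top x_t-J_\pm a_t\|^2\le\frac{9(T+3)}{d-T}.
$$
By Markov's inequality and $d\ge10^4T^3/\delta^2$, with probability at least $1-1/(16T)$ all $2(T+1)$ of these distances are at most $\sigma$. This event has three consequences.

1. *Both runs are valid.* By Lemma 15 and smoothness, every answer is within $\sigma+\|\mathbf e\|=\delta$ of $\nabla f_U(x_t)$.

2. *The polynomial $a_+$ is accurate.* Accuracy, (5) and Lemma 14 give $f_U(\hat x_+)\le f(J_+a^\circ)+\varepsilon\le3\varepsilon/2+\sigma/2$. Since $\|a_+\|\le1$, we have $\|\nabla f(J_+a_+)\|\le2$. Convexity then gives $f_U(\hat x_+)\ge q(a_+)-\sigma/2-2\sigma$. Hence $q(a_+)\le3\varepsilon$.

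3. *Its value at $\zeta$ is bounded by the deviation.* By (7), $\sqrt2\,\sigma|a_+(\zeta)|\le\|\hat x_+-\hat x_-\|+2\sigma$. Hence $|a_+(\zeta)|\le\sqrt2\,(\mathcal E_{\rm dev}/\delta+1)$.

**Completing the proof.** The run with sign $+$, and hence $a_+$, is a fixed function of $UJ_+:\mathcal P_T\to\mathbb R^d$. This map is a uniformly random isometry for every $\zeta$, so the law of $a_+$ does not depend on $\zeta$.

Take $8T$ equally spaced points on the circle $\partial\Omega$. By a union bound, some polynomial $a\in\mathcal P_{T-1}$ satisfies $q(a)\le3\varepsilon$ and the bound in item 3 at all these points. By Bernstein's inequality, the maximum of $|a|$ on $\partial\Omega$ exceeds its maximum over these points by a factor of at most $(1-\pi/8)^{-1}$. Therefore
$$
\max_\Omega|\varepsilon a|\le H:=3\big(\varepsilon\mathcal E_{\rm dev}/\delta+1\big).
$$
Lemma 16 gives $H\ge ce^{cK}$. Theorem 4 gives $\varepsilon\mathcal E_{\rm dev}/\delta\ge1/4$, so $H\le15\,\varepsilon\mathcal E_{\rm dev}/\delta$. This proves the theorem. ∎

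### C.4 Proof of Proposition 9

Rescale to $L=R=1$. Let $k_0=\lceil8/(\varepsilon T)\rceil$. The assumptions give $k_0\le T$ and $k_0\le9/(\varepsilon T)$. Let $m=\lfloor T/k_0\rfloor\ge T/(2k_0)$.

Start from $x_{-1}=x_0=0$. For $k=1,\dots,k_0$, set
$$
w_k=x_{k-1}+\tfrac{k-2}{k+1}(x_{k-1}-x_{k-2})\in\mathcal B(0,3).
$$
Obtain $x_k$ from $z_0=w_k$ by $m$ steps $z_{j+1}=\Pi_{\mathcal X}(z_j-g_j)$, where $g_j$ is the answer at $z_j$. This is the method of [BT09] with each gradient step replaced by $m$ steps.

**Accuracy.** Smoothness, convexity and the projection inequality give, for $u\in\mathcal X$,
$$
f(z_{j+1})-f(u)\le\tfrac12\|z_j-u\|^2-\tfrac12\|z_{j+1}-u\|^2+2\delta. \tag{8}
$$
Taking $u=z_j$ shows $f(z_{j+1})\le f(z_j)+2\delta$ for $j\ge1$. Averaging (8) over the block therefore gives
$$
f(x_k)-f(u)\le\frac{\|w_k-u\|^2-\|x_k-u\|^2}{2m}+2m\delta .
$$
Let $x^*$ be a minimizer over $\mathcal X$, and put $\Delta_k=f(x_k)-f(x^*)$, $t_k=(k+1)/2$ and $v_k=t_kx_k-(t_k-1)x_{k-1}$. Choosing $u=(1-1/t_k)x_{k-1}+x^*/t_k$ yields
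$$
t_k^2\Delta_k\le(t_k^2-t_k)\Delta_{k-1}+\frac{\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2}{2m}+2m\delta t_k^2 .
$$
We have $t_1=1$, $v_0=0$ and $t_k^2-t_k\le t_{k-1}^2$. Telescoping gives $\Delta_{k_0}\le2/(mk_0^2)+2T\delta\le\varepsilon$.

**Deviation.** The map $z\mapsto\Pi_{\mathcal X}(z-\nabla f(z))$ is nonexpansive. The distances $d_k$ between the iterates $x_k$ of two runs thus satisfy $d_k\le2d_{k-1}+d_{k-2}+2m\delta$. By induction $d_k\le m\delta(3^k-1)$. Since $m\le1/\varepsilon$, we obtain $\mathcal E_{\rm dev}\le(\delta/\varepsilon)\,3^{9/(\varepsilon T)}\le(\delta/\varepsilon)\,e^{10/(\varepsilon T)}$. ∎

### C.5 Proof of Corollary 10

Theorem 7 gives $T^*=O(\sqrt Q\,\Lambda)$. By (8) and nonexpansiveness, the average of $\lceil Q\rceil$ projected gradient iterates is $\varepsilon$-accurate with deviation at most $4\delta R^2/\varepsilon$. Hence $T^*=O(Q)$.

For the lower bound, accuracy alone requires $T^*\ge c\sqrt Q$ in high dimension [NY83]. Adding unused calls gives an algorithm with $T=\max\{T^*,\lceil\sqrt Q\rceil\}=O(T^*)$ calls. Theorem 8 forces $Q\min\{T,\Lambda\}/T^2=O_{C_0}(1)$, that is, $T=\Omega_{C_0}(\min\{Q,\sqrt{Q\Lambda}\})$. ∎

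## Appendix D. Proof of Corollary 11

Use the notation of Appendix C.3 with $\delta=2/n$, so that $\sigma=1/n$. If $K<10^8$, the claim holds for $c$ small enough. Otherwise, fix a linear isometry $J:\mathcal P_T\to\mathbb R^d$. For each $\zeta\in\Omega$, choose a linear isometry $U:W\to\mathbb R^d$ with $UJ_+=J$, and define
$$
\ell(x;z)=f(U^\top x)+\langle z,x\rangle\quad(\|z\|\le1),\qquad S_\pm=(0,\dots,0,\mp nU\mathbf e).
$$
Since $\|\nabla f(0)\|\le1/2$, these losses are $3$-Lipschitz on $\mathcal X$. By Lemma 15, for $a\in\mathcal P_{T-1}$,
$$
f_{S_\pm}(UJ_\pm a)=q(a),\qquad\nabla f_{S_\pm}(UJ_\pm a)=UJ_\pm(\lambda a-1).
$$
A span method therefore outputs $\hat x_\pm=UJ_\pm a_\pm$ with $a_\pm\in\mathcal P_{T-1}$. The run on $S_+$ depends only on $J$, so $a_+$ is the same for all $\zeta$. Accuracy and (5) give $q(a_+)\le3\varepsilon/2$.

Taking the supremum over test points and using (7),
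$$
\mathcal E_{\rm stab}\ge\|\hat x_+-\hat x_-\|\ge|a_+(\zeta)|/n\qquad\text{for every }\zeta\in\Omega .
$$
Lemma 16 with $H=1+\varepsilon n\,\mathcal E_{\rm stab}$ completes the proof. ∎
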